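# Product line pricing with costs and outside options: a quasi-polynomial approximation scheme for two attributes, hardness of approximation for three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of pricing a product line when each buyer purchases at most one item and values items linearly in $d$ attributes. Items have unit costs, and buyers have individual demands and outside options. With one attribute the benefit matrix has the Monge property, which underlies the known dynamic programming approach. We ask how many attributes can be allowed before near-optimal prices become impossible to compute.

For two attributes we give a quasi-polynomial time approximation scheme, with no further assumption on the data. For three attributes and arbitrary demands, we show that approximation within any constant factor is NP-hard. Moreover, with $n$ buyers, no factor $2^{(\log n)^{1-\varepsilon}}$ is achievable in quasi-polynomial time unless NP has quasi-polynomial algorithms. When all demands equal one, the problem is NP-hard for two attributes, APX-hard for three, and NP-hard to approximate within any constant for four.

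## 1 Introduction

In this paper, we consider a seller who offers substitutable items in unlimited supply to buyers with known preferences. Each buyer selects the item that leaves him the largest surplus, and the seller chooses prices to maximize profit. Günlük [12] solves this problem by dynamic programming when the benefit matrix has the Monge property and monotone rows and columns. These assumptions describe a one-dimensional market, in which a single order ranks the items and a single order ranks the buyers. We study what happens when items differ in more than one respect.

Calling plans, the application suggested in [12], are an example. A plan has a voice allowance and a data allowance, and customer segments weigh the two differently, so neither plans nor segments are ranked. A roaming allowance adds a third attribute. Each plan has a cost to the operator, and each segment can obtain some surplus from a rival whose prices are fixed. Costs and outside options are usual features of product line design [9], and utilities that are linear in the attributes form the standard model of multidimensional screening [21].

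Formally, let $I=\{1,\dots,n\}$ be the buyers and $J=\{1,\dots,m\}$ the items. Item $j$ has an attribute vector $q_j\in\mathbb Q^d$ and a unit cost $c_j$. Buyer $i$ has a type $\theta_i\in\mathbb Q^d$, an outside option worth $r_i$, and a demand $D_i>0$. All data are rational and written in binary, and $L$ is the length of the input. The net benefit of item $j$ to buyer $i$ is

$$B_{i,j}=\theta_i\cdot q_j-c_j-r_i. \tag{1}$$

We measure prices net of cost, so revenue and profit coincide. Given $P\in\mathbb R_+^m$, buyer $i$ selects an item $\alpha(i)$ maximizing $B_{i,j}-P_j$. Ties go to the higher price and then to the smaller index. He purchases the item if this maximum is non-negative. The *pricing problem with $d$ attributes* is

$$z^*=\max_{P\in\mathbb R^m_+}\ \sum_{i\,:\,B_{i,\alpha(i)}\ge P_{\alpha(i)}}D_iP_{\alpha(i)}.$$

For an unrestricted matrix $B$ and demands equal to one, the problem is APX-hard and has an $O(\log n)$-approximation [13]. This ratio is nearly best possible [5], but the known reductions behind such lower bounds do not bound the number of attributes. Chawla, Rezvan, Teng and Tzamos [8] give a polynomial time approximation scheme when the dominance order on the items has bounded width. With two attributes this width is already unbounded.

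The closest earlier work is by Chalermsook, Elbassioni, Nanongkai and Sun [6]. They use a different choice rule, in which a buyer takes the cheapest affordable item that passes a threshold in each of $d$ attributes. They obtain a quasi-polynomial approximation scheme for $d=2$, NP-hardness for $d=3$ and APX-hardness for $d=4$. Their lower bounds exceed a constant only when $d$ grows with the instance. For model (1), we know of no earlier approximation scheme for two attributes with unrestricted data, and of no super-constant lower bound for any fixed $d$.

We prove both, and the two results meet. Write QP for deterministic quasi-polynomial time.

* For $d\le2$, revenue $(1-\varepsilon)z^*$ can be obtained in time $(L/\varepsilon)^{O(\varepsilon^{-1}\log^2m)}$ (Theorem 7).
* For $d\ge3$ and arbitrary demands, every constant factor is NP-hard. For fixed $\varepsilon>0$, the factor $2^{(\log n)^{1-\varepsilon}}$ cannot be achieved in quasi-polynomial time unless $\mathrm{NP}\subseteq\mathrm{QP}$ (Theorem 11).
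* With all demands equal to one, the problem is NP-hard for $d=2$ and APX-hard for $d=3$. For $d\ge4$ every constant factor is NP-hard (Proposition 12 and Theorem 13).

Thus, unless $\mathrm{NP}\subseteq\mathrm{QP}$, a quasi-polynomial approximation scheme exists exactly when $d\le2$, whether demands are arbitrary or equal. We do not determine whether two attributes admit a polynomial time scheme.

The rest of the paper proceeds as follows. Section 2 relates the model to the Monge property and reduces pricing to the choice of a menu. Section 3 presents the algorithm. Section 4 proves hardness for three attributes, and Section 5 treats equal demands.

## 2 Attributes and basic results

We assume throughout that $m\ge2$ and $p_{\max}=\max_{i,j}B_{i,j}>0$. To *withdraw* an item is to price it above $p_{\max}$. Entries of $B$ may be negative. Replacing them by zero, as in the formulation of [12], does not change the revenue of any price vector.

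### 2.1 Relation to the Monge property

If $d=1$ and we sort types and attributes in decreasing order, then

$$B_{i,j}+B_{i+1,j+1}-B_{i,j+1}-B_{i+1,j}=(\theta_i-\theta_{i+1})(q_j-q_{j+1})\ge0.$$

This is the Monge property. In general, (1) is a sum of $d$ matrices, each of which is Monge under its own ordering of rows and columns.

We next observe that the signs of the data do not matter.

**Proposition 1** *A matrix of the form (1) has a representation with $d$ attributes in which all data are non-negative. It also has a non-negative representation with $d+1$ attributes and $r=0$. Both can be found in polynomial time.*

**Proof.** Add a number $K$ to every coordinate of every $\theta_i$ and $q_j$. With $\theta_i$ and $q_j$ denoting the original vectors, add $K\,\mathbf 1\cdot q_j+dK^2/2$ to $c_j$ and $K\,\mathbf 1\cdot\theta_i+dK^2/2$ to $r_i$. This preserves $B$, and a large $K$ of polynomial length makes all data non-negative.

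For the second claim, let $\bar r=\max_i r_i$ in the new representation. Give every item an extra attribute equal to $1$, to which buyer $i$ assigns weight $\bar r-r_i$. Then add $\bar r$ to every cost and set the outside options to zero. ∎

All our hardness results therefore hold for non-negative data. With one more attribute, they also hold in the absence of competition.

### 2.2 From prices to menus

Let $1/\varepsilon\ge2$ be an integer. The following rounding argument is standard, see for example [7].

**Proposition 2** *In time polynomial in $L$ and $1/\varepsilon$, one can compute a set $\Pi$ of prices with the following property. Some price vector in which every item is withdrawn or priced in $\Pi$ has revenue at least $(1-\varepsilon)^3z^*$.*

**Proof.** Let $p_{\min}=\varepsilon p_{\max}\min_iD_i/\sum_iD_i$. Let $\Pi$ consist of the numbers $p_{\max}(1-\varepsilon^2)^l$, $l=0,1,\dots$, that are at least $p_{\min}/4$.

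Take an optimal $P$ and withdraw the items priced outside $[p_{\min},p_{\max}]$. Buyers of the other items keep their choices. As $z^*\ge p_{\max}\min_iD_i$, the loss is at most $\varepsilon z^*$. For each remaining item, round $(1-\varepsilon)P_j$ down to a price $P'_j\in\Pi$, so that

$$(1-\varepsilon)(1-\varepsilon^2)P_j\le P'_j\le(1-\varepsilon)P_j .$$

A buyer who purchased a remaining item $j$ still purchases some item $k$. Adding the inequalities that express his two choices gives $P_k-P'_k\ge P_j-P'_j$. Hence $(\varepsilon+\varepsilon^2)P_k\ge\varepsilon P_j$, and so $P'_k\ge(1-\varepsilon)^2P_j$. ∎

An *offer* is a pair $\omega=(j,p)$ in $\Omega=J\times\Pi$. Number the offers $1,\dots,N$ by increasing price and, for equal prices, by decreasing item index. Associate with $\omega$ the affine function

$$\ell_\omega(\theta)=\theta\cdot q_j-c_j-p+\xi\cdot\mathrm{number}(\omega).$$

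Here $\xi>0$ is chosen so that $\xi N$ is smaller than every non-zero difference between the utilities of one buyer for two offers. The values $\ell_\omega(\theta_i)$ then give the strict ranking of offers by buyer $i$, including the tie-breaking rule.

A *menu* is a set $S\subseteq\Omega$. Each buyer selects his first choice $(j,p)$ in $S$ and pays $D_ip$ if $B_{i,j}\ge p$. Let $R(S)$ be the total payment, with $R(\emptyset)=0$. Keeping the cheapest offer of each item turns a menu into a price vector with the same revenue. It therefore suffices to maximize $R$. We call $S$ *irredundant* if each of its offers is the first choice in $S$ of some buyer.

**Proposition 3** *Let $\lambda(\omega)$ be the revenue that offer $\omega$ collects in the menu $S$, and let $Y\subseteq S$. Then $R(Y)\ge\lambda(Y)=\sum_{\omega\in Y}\lambda(\omega)$. If $S$ is irredundant, so is $Y$.*

**Proof.** A buyer whose first choice in $S$ belongs to $Y$ has the same first choice in $Y$. ∎

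## 3 An approximation scheme for two attributes

Under the Monge property, the buyers of each item form an interval, and fixing the choice of one buyer splits the market in two. We show that in the plane, fixing the choices of a few hypothetical buyers splits the market at a small loss.

The method of recursing on cheap balanced separators is due to Adamaszek and Wiese, see [1]. Related uses appear in [18] for covering by halfspaces and in [16] for Voronoi diagrams. In our setting, the region served by an offer depends on the rest of the menu, and adding an offer can reduce revenue. The definition below is designed to handle this.

Let $d=2$, and let $\Theta$ be a closed square with all types in its interior. Consider the lines supporting the sides of $\Theta$ and all lines of the form $\{\ell_\omega=\ell_{\omega'}\}$. Let $Z$ be the set of points where two non-parallel such lines meet, so that $|Z|=O(N^4)$.

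A *cut* of a set $A\subseteq\Omega$ is a non-empty set $\Gamma\subseteq Z\times A$, whose elements we call *pins*. Let $Q$ be the set of offers that appear in the pins. An offer $\omega\in A\setminus Q$ is *discarded* if

$$\ell_\omega(\zeta)>\ell_{\omega'}(\zeta)\quad\text{for some }(\zeta,\omega')\in\Gamma,$$

and otherwise it *survives*. Two survivors are *linked* if some buyer ranks both of them above every offer in $Q$. The connected components $A_1,\dots,A_t$ of this relation are the *parts* of the cut. They can be computed in polynomial time.

**Proposition 4** *If $Q\subseteq X\subseteq\Omega$ and $Y_l\subseteq A_l$ for $l=1,\dots,t$, then*

$$R(X\cup Y_1\cup\dots\cup Y_t)-R(X)=\sum_{l=1}^t\big(R(X\cup Y_l)-R(X)\big).$$

**Proof.** Fix a buyer. The survivors that he ranks above all of $Q$ lie in at most one part. Offers from the other parts never affect his choice from a menu containing $Q$. He therefore contributes the same amount to both sides. ∎

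To find good cuts, we use two known results.

*Nets* [17]. There is a constant $C_0$ with the following property. For every finite set of points in $\mathbb R^3$ with non-negative rational weights and every $\eta\in(0,1)$, some subset of at most $C_0/\eta$ points meets every open halfspace that contains more than an $\eta$ fraction of the weight. The weighted form follows from the usual one by replacing each point with a cluster of nearby copies.

*Separators* [14]. Every planar graph on $v$ vertices with non-negative vertex weights has a set of at most $\sqrt{8v}$ vertices whose removal leaves no component with more than $2/3$ of the total weight.

**Proposition 5** *There is a constant $C$ such that the following holds. Let $S\subseteq A$ be a non-empty irredundant menu with non-negative rational weights $\lambda$, and let $\delta\in(0,1)$. Then $A$ has a cut with at most $C/\delta$ pins and $Q\subseteq S$ such that*

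*(i) the discarded offers of $S$ have weight at most $\delta\lambda(S)$, and*

*(ii) each part contains at most $\frac23|S|$ offers of $S$.*

**Proof.** Regard each $\ell_\omega$, $\omega\in S$, as the point of $\mathbb R^3$ given by its coefficients. Take a non-empty net $S_0\subseteq S$ for a parameter $\eta$ to be fixed below, and let $u=\max_{\omega\in S_0}\ell_\omega$. For any point $\zeta$, the condition $\ell_\omega(\zeta)>u(\zeta)$ defines an open halfspace that misses $S_0$. Therefore

$$\lambda\big(\{\omega\in S:\ell_\omega(\zeta)>u(\zeta)\}\big)\le\eta\lambda(S). \tag{2}$$

The maximal regions of $\Theta$ on which $u$ is affine are at most $|S_0|$ convex polygons. They meet face to face and have their corners in $Z$. Every vertex of this subdivision, other than a corner of $\Theta$, has degree at least three. By Euler's formula there are $O(|S_0|)$ edges, so adding diagonals gives a triangulation of $\Theta$ with $O(1/\eta)$ triangles. Give each triangle an *owner* $\omega\in S_0$ such that $\ell_\omega=u$ on the triangle.

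Let $G$ be the graph whose vertices are the triangles, with two triangles adjacent when they share a side. It is planar and connected. For each $\omega\in S$, choose a buyer $i(\omega)$ whose first choice in $S$ is $\omega$, and charge one unit to a triangle containing $\theta_{i(\omega)}$. By the separator theorem, we can remove $O(1/\sqrt\eta)$ triangles so that every remaining component of $G$ has charge at most $\frac23|S|$. At least one triangle is removed, since $G$ is connected.

For each removed triangle, form three pins by pairing its corners with its owner. This gives a cut with at most $C_1/\sqrt\eta$ pins, for an absolute constant $C_1\ge1$. Every pin $(\zeta,\omega')$ has $\ell_{\omega'}(\zeta)=u(\zeta)$. By (2), the discarded offers of $S$ thus weigh at most $C_1\sqrt\eta\,\lambda(S)$. Taking $\eta=(\delta/C_1)^2$ and $C=C_1^2$ gives (i) and the bound on the number of pins.

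To prove (ii), let $W$ be the union of the removed closed triangles, and consider a point $\theta\in\operatorname{int}\Theta\setminus W$. The triangles containing $\theta$ are a single triangle, two triangles sharing a side, or all triangles around a vertex. None of them is removed, so they lie in one remaining component $\kappa(\theta)$ of $G$. Points close enough to $\theta$ lie only in triangles containing $\theta$. Hence $\kappa$ is locally constant.

For a survivor $\omega$, define the convex set

$$K_\omega=\{\theta\in\operatorname{int}\Theta:\ \ell_\omega(\theta)>\ell_{\omega'}(\theta)\text{ for all }\omega'\in Q\}.$$

On a removed triangle with owner $\omega'$, we have $\ell_\omega\le\ell_{\omega'}$ at the three corners and hence on the whole triangle. So $K_\omega$ avoids $W$, and $\kappa$ is constant on $K_\omega$. If two survivors are linked, their sets share the type of a buyer. Thus $\kappa$ takes a single value on the sets $K_\omega$ of one part.

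Finally, if $\omega\in S$ survives, then $\theta_{i(\omega)}\in K_\omega$ because $Q\subseteq S\setminus\{\omega\}$. The offers of $S$ in one part are therefore all charged to the same component. ∎

Fix $\delta$ and let $k=\lceil C/\delta\rceil$. We define the family $\mathcal F_h(A)$ of menus that can be built by $h$ rounds of cutting. Let $\mathcal F_0(A)=\{\emptyset\}$. For $h\ge1$, let $\mathcal F_h(A)$ consist of the empty menu and all menus

$$Q\cup Y_1\cup\dots\cup Y_t,\qquad Y_l\in\mathcal F_{h-1}(A_l),$$

where $Q,A_1,\dots,A_t$ come from a cut of $A$ with at most $k$ pins.

**Proposition 6** *Let $S\subseteq A$ be irredundant, with non-negative rational weights $\lambda$ and $|S|<(3/2)^h$. Then some $Y\in\mathcal F_h(A)$ satisfies $Y\subseteq S$ and $\lambda(Y)\ge(1-\delta)^h\lambda(S)$.*

**Proof.** We use induction on $h$. The claim is trivial if $S=\emptyset$, which covers $h=0$. Otherwise take the cut of Proposition 5. Each $S\cap A_l$ is irredundant and has fewer than $(3/2)^{h-1}$ offers, so induction gives a suitable $Y_l\subseteq S\cap A_l$. The menu $Y=Q\cup\bigcup_lY_l$ is contained in $S$, and

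$$\lambda(Y)\ge(1-\delta)^{h-1}\Big(\lambda(Q)+\sum_l\lambda(S\cap A_l)\Big)\ge(1-\delta)^h\lambda(S).\qquad∎$$

The following recursion optimizes over this family. Its argument $X$ is the set of offers already placed on the menu.

**Algorithm 1:** Best$(X,A,h)$

---

$Y\leftarrow\emptyset$

**if** $h=0$ **then return** $Y$

**for** each cut of $A$ with at most $k$ pins **do**

  compute $Q$ and the parts $A_1,\dots,A_t$

  $Y'\leftarrow Q\cup\bigcup_{l=1}^t\text{Best}(X\cup Q,A_l,h-1)$

  **if** $R(X\cup Y')>R(X\cup Y)$ **then** $Y\leftarrow Y'$

**end do**

**return** $Y$

---

Once a cut is fixed, Proposition 4 applied to $X\cup Q$ shows that the parts can be optimized separately. By induction on $h$, the algorithm returns a menu $Y\in\mathcal F_h(A)$ that maximizes $R(X\cup Y)$ over this family.

**Theorem 7** *For at most two attributes, with arbitrary costs, outside options and demands, prices with revenue at least $(1-\varepsilon)z^*$ can be computed deterministically in time $(L/\varepsilon)^{O(\varepsilon^{-1}\log^2m)}$.*

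**Proof.** Take the menu given by Proposition 2 and delete the offers that are nobody's first choice. This leaves an irredundant menu $S$ with $|S|\le m$ and $R(S)\ge(1-\varepsilon)^3z^*$. Let $\lambda$ be as in Proposition 3, and set $h=\lfloor\log_{3/2}m\rfloor+1$ and $\delta=\varepsilon/h$. By Propositions 3 and 6, the menu Best$(\emptyset,\Omega,h)$ has revenue at least

$$(1-\delta)^hR(S)\ge(1-4\varepsilon)z^*.$$

Each call examines $N^{O(k)}$ cuts and makes at most $N$ recursive calls for each. The total time is $N^{O(kh)}$ times a polynomial in $L/\varepsilon$. Here $N$ is polynomial in $L/\varepsilon$ and $kh=O(\varepsilon^{-1}\log^2m)$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

## 4 Hardness for three attributes

In this section we reduce Label Cover to the pricing problem. An instance of Label Cover consists of a simple bipartite graph $(U,V,E)$ without isolated vertices, a label set $\Sigma=\{1,\dots,\sigma\}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices *satisfies* $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. Let $\mathrm{val}$ be the largest number of edges that one labeling satisfies, and let $\Delta$ be the maximum degree.

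We use the following consequence of the PCP theorem [3] and parallel repetition [19], in the bounded-degree form of [10].

*Label Cover gap.* There is a rational constant $\gamma\in(0,1)$ with the following property. For every $k\ge1$, a 3-CNF formula of size $\nu$ can be transformed in time $\nu^{O(k)}$ into an instance with $\sigma,\Delta\le2^{O(k)}$. If the formula is satisfiable then $\mathrm{val}=|E|$, and otherwise $\mathrm{val}\le\gamma^k|E|$.

The reduction places buyers and items on a grid. Rows stand for vertices of $U$ and columns for vertices of $V$, and a buyer accepts only certain items in his own row or column. This "or" is expressed by the product of a linear function of the rows and an exponential function of the columns, which takes two attributes. The third attribute and the costs supply two linear orders. These force labels to change monotonically along each row and column, so the labels are consistent in most of many repetitions.

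Two ingredients are borrowed. Widely separated price scales with inversely proportional demands are standard in lower bounds for pricing [4, 5]. Repeating a construction until a monotone state stops changing is a device used in [15].

### 4.1 The construction

Number the vertices of $U$ and of $V$, and fix an integer $T\ge3$. A *token* is a tuple

$$(g,h,e,a,\rho),\qquad g,h,\rho\in\{1,\dots,T\},\quad e=(u,v)\in E,\quad a\in\Sigma .$$

Its *row* is $(g,u)$, its *column* is $(h,v)$, and its two *labels* are $a$ and $b=\pi_e(a)$. There are $n=T^3\sigma|E|$ tokens, and each gives one buyer and one item. A *stack* is a set of $T$ tokens that differ only in $\rho$.

Number the rows and the columns lexicographically, and let $x_i,y_i\in\{1,\dots,n\}$ be the row and column numbers of token $i$. We order the tokens lexicographically in two ways:

$$\text{first order: by }(x,\,a,\,-y,\,\rho),\qquad\text{second order: by }(y,\,b,\,-x,\,a,\,-\rho).$$

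Both orders are strict. Let $s_i$ be the position of token $i$ in the second order. Note that each stack is an interval of this order.

Each token also receives a positive integer *level* $t_i$. The levels are *admissible* if, within every row and every column, they increase strictly along the first order. Let $H=2Tn^2$. We use two versions of the construction, indexed by $\mu$. The second is needed only in Section 5.

* For $\mu=1$, the level $t_i$ is the position of $i$ in the first order, and $M=H^{2n}$.
* For $\mu=2$, the levels are any admissible ones, and $M=T$.

Define $w_i=M^{2t_i}$, $D_i=1/w_i$, and

$$\Lambda_{i,j}=H^{2(s_j-s_i)-1}+(x_i-x_j)^\mu H^{2(y_i-y_j)-1},\qquad B_{i,j}=w_i\,(1-\Lambda_{i,j})-\frac{w_j}{M}. \tag{3}$$

The first term of $\Lambda_{i,j}$ is a function of $i$ times a function of $j$. After expanding $(x_i-x_j)^\mu$, the second term is a sum of $\mu+1$ such products. Thus $B$ has the form (1) with $\mu+2$ attributes. Explicitly, for $\mu=1$ we have $c_j=w_j/M$, $r_i=-w_i$, and

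$$q_j=\big(H^{2s_j},\ H^{-2y_j},\ x_jH^{-2y_j}\big),\qquad \theta_i=\frac{w_i}{H}\big(-H^{-2s_i},\ -x_iH^{2y_i},\ H^{2y_i}\big).$$

These numbers have length polynomial in $n$.

We say that buyer $i$ *accepts* item $j$ if $t_j\le t_i$, $s_j\le s_i$, and the two tokens share a row or a column.

**Proposition 8** *If $i$ accepts $j$, then $(1-2/T)w_i\le B_{i,j}\le w_i$. Otherwise $B_{i,j}<0$.*

**Proof.** First suppose that $t_j>t_i$, so that $w_j/M\ge Mw_i$. If $\mu=2$, then $1-\Lambda_{i,j}<1$. If $\mu=1$, then $1-\Lambda_{i,j}\le1+nH^{2n-3}<M$. In both cases $B_{i,j}<0$.

Now suppose that $t_j\le t_i$. For $\mu=1$ this implies $x_j\le x_i$. So both terms of $\Lambda_{i,j}$ are non-negative in either version.

If $s_j>s_i$, the first term is at least $H$, and $B_{i,j}<0$. If $s_j\le s_i$ and the tokens share neither a row nor a column, then $y_j<y_i$ and $x_j\ne x_i$. The second term is then at least $H$, and again $B_{i,j}<0$.

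In the remaining case $i$ accepts $j$. The first term is at most $1/H$. The second is zero for a common row and at most $n^2/H$ for a common column. Hence $0\le\Lambda_{i,j}\le1/T$. Since $w_j/M\le w_i/T$, the bounds follow. ∎

### 4.2 Revenue and labelings

**Proposition 9** $z^*\ge(1-2/T)\,T^3\,\mathrm{val}$.

**Proof.** Fix an optimal labeling. Select the $T^3\,\mathrm{val}$ tokens whose edge $(u,v)$ is satisfied and whose label $a$ is the label of $u$. Price each selected item $j$ at $(1-2/T)w_j$ and withdraw all others.

Selected tokens in one row have the same $a$. The first order ranks them by $(-y,\rho)$ and the second by $(y,-\rho)$. Selected tokens in one column have the same $b$. The first order ranks them by $(x,\rho)$ and the second by $(-x,-\rho)$. In both cases the orders are opposite, so a selected buyer accepts no selected item except his own. By Proposition 8 he purchases that item, and he contributes $1-2/T$. ∎

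**Proposition 10** $z^*\le T^3\,\mathrm{val}+6T^2\sigma^2|E|$.

**Proof.** Fix any prices. By Proposition 8, a buyer $i$ who purchases accepts $\alpha(i)$ and pays a price of at most $w_i$. He thus contributes at most $1$ to the revenue. Call him *large* if he pays a price above $3w_i/T$. The other buyers contribute at most $3n/T=3T^2\sigma|E|$ in total, so it remains to count the large buyers. We claim that

$$\text{if } i,i' \text{ are large and } t_i<t_{i'}, \text{ then } i' \text{ does not accept } \alpha(i). \tag{4}$$

Indeed, $P_{\alpha(i)}\le w_i\le w_{i'}/T$. If $i'$ accepted this item, his utility would be at least $(1-3/T)w_{i'}$. None of his benefits exceeds $w_{i'}$, so he would pay at most $3w_{i'}/T$.

*Purchases outside the stack.* Suppose that $i$ is large and $\alpha(i)$ is not in the stack of $i$. The stack is an interval of the second order, so $\alpha(i)$ precedes all of it in that order. Every member of the stack with a higher level than $i$ then accepts $\alpha(i)$. By (4), $i$ has the highest level among the large buyers of his stack. Levels within a stack are distinct, so there is at most one such buyer per stack, and at most $T^2\sigma|E|$ in total.

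Call the remaining large buyers *regular*. Let $i,i'$ be regular buyers who share a row or a column, with $t_i<t_{i'}$. The item $\alpha(i)$ shares that row or column with $i'$, and $t_{\alpha(i)}<t_{i'}$. So (4) forces $s_{i'}<s_{\alpha(i)}\le s_i$. We conclude that *the two orders are opposite on the regular buyers of any row or column.*

*Changes of label.* Consider two regular buyers in one row. If $a_i<a_{i'}$, then $i$ precedes $i'$ in the first order and follows $i'$ in the second. Hence $y_i\ge y_{i'}$, and so $h_i\ge h_{i'}$. In other words, the labels $a$ of the regular buyers in a row do not increase as $h$ increases.

Call a value $h$ *mixed* for the row if the regular buyers of the row with this $h$ carry more than one label $a$. By monotonicity, fewer than $\sigma$ values are mixed. Row $(g,u)$ has $T\sigma\deg(u)$ tokens for each $h$. Summing over the rows, at most $T^2\sigma^2|E|$ tokens have a value of $h$ that is mixed for their row.

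Columns are symmetric. For two regular buyers in one column, $b_i<b_{i'}$ implies that $i$ precedes $i'$ in the second order and follows $i'$ in the first. Hence $x_i\ge x_{i'}$ and $g_i\ge g_{i'}$. So fewer than $\sigma$ values of $g$ are mixed for a column, in the sense of carrying more than one label $b$. At most $T^2\sigma^2|E|$ tokens have a value of $g$ that is mixed for their column.

*Reading off labelings.* Ignore the tokens counted in the last two paragraphs, and fix $(g,h)$. Among the remaining regular buyers with these indices, each $u\in U$ occurs with at most one label $a$, and each $v\in V$ with at most one label $b$. Extend these labels to a labeling of the graph. It satisfies the edge of each such buyer, and each edge accounts for at most $T$ buyers, one for each $\rho$. Summing over $(g,h)$ gives at most $T^3\,\mathrm{val}$ buyers.

Altogether, the revenue is at most $T^3\,\mathrm{val}+T^2|E|(4\sigma+2\sigma^2)$. ∎

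We now apply the construction to the Label Cover gap, with $T=\lceil6\sigma^2\gamma^{-k}\rceil=2^{O(k)}$. Propositions 9 and 10 give

$$z^*\ge\tfrac23T^3|E|\ \text{ if the formula is satisfiable},\qquad z^*\le2\gamma^kT^3|E|\ \text{ otherwise}. \tag{5}$$

The ratio of the two bounds is $\gamma^{-k}/3$, and the number of tokens is $\nu^{O(k)}$.

**Theorem 11** *Fix $d\ge3$. With arbitrary costs, outside options and demands, it is NP-hard to approximate the pricing problem with $d$ attributes within any constant factor. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial time algorithm approximates it within $2^{(\log n)^{1-\varepsilon}}$, for any fixed $\varepsilon\in(0,1)$.*

**Proof.** Use $\mu=1$, adding zero attributes if $d>3$. For constant $k$ the reduction takes polynomial time, and the ratio in (5) can be made arbitrarily large.

For the second claim, take $k=\lceil(\log\nu)^{1/\varepsilon}\rceil$. The reduction then takes quasi-polynomial time, and $\log n=O(k\log\nu)=O(k^{1+\varepsilon})$. Therefore $(\log n)^{1-\varepsilon}=o(k)$, whereas the ratio in (5) is $2^{\Omega(k)}$. ∎

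## 5 Hardness with equal demands

The demands in Theorem 11 range over many orders of magnitude, and a factor that large requires this. Charging the best common price for all items approximates $z^*$ within $1+\ln(\sum_iD_i/\min_iD_i)$, by the argument of [13]. In this section we show that the boundary for approximation schemes stays in the same place when all demands equal one.

We first realize the vertex cover reduction of [13] with few attributes. The same reduction is used in [6] for the threshold model.

**Proposition 12** *Suppose that all demands equal one. With two attributes, the pricing problem is NP-hard and has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. With three attributes it is APX-hard.*

**Proof.** Take a graph with vertex set $J$ and edge set $E$, and let $\tau$ be the size of its smallest vertex cover. Create a buyer $F$ for each edge, with $w_F=1$, and for each single vertex, with $w_F=2$. Suppose that $B_{F,j}=w_F$ for $j\in F$ and $B_{F,j}<0$ otherwise.

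Given any prices, let $X$ be the set of items priced at most $1$, and let $f$ be the number of edges not covered by $X$. The revenue is at most $|E|-f+2m-|X|$, and $|X|+f\ge\tau$. Pricing a smallest cover at $1$ and all other items at $2$ shows that

$$z^*=|E|+2m-\tau.$$

For three attributes, write $F=\{u,v\}$, allowing $u=v$, and set

$$B_{F,j}=w_F-3(j-u)^2(j-v)^2.$$

This has the form (1) with $q_j=(j,j^2,j^3)$ and $c_j=3j^4$. Vertex cover is APX-hard on cubic graphs [2]. There $|E|=3m/2$ and $\tau\ge m/2$, so the pricing problem is APX-hard as well.

For two attributes, start from a planar graph, where vertex cover is NP-hard [11]. Add a new vertex $o$, and then add edges to obtain a triangulation. In polynomial time, this triangulation can be realized as the graph of a convex polytope in $\mathbb R^3$ with integer coordinates of polynomial length [20]. Choose rational affine coordinates in which $o$ is the origin and every other vertex $v_j$ has third coordinate $v_{j,3}>0$.

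Each $F$ is a face that does not contain $o$. Summing the slacks of the facets that contain $F$, and scaling, gives an affine function $1+a_F\cdot v$ that is non-negative on the polytope and vanishes there exactly on $F$. For a large $K$ of polynomial length,

$$B_{F,j}=w_F-K\,\frac{1+a_F\cdot v_j}{v_{j,3}}$$

has the required values and signs. It has the form (1) with $q_j=(v_{j,1},v_{j,2})/v_{j,3}$, $c_j=K/v_{j,3}$ and $r_F=Ka_{F,3}-w_F$. As $z^*$ is an integer of polynomial size, a fully polynomial scheme would determine it exactly. ∎

With one more attribute, the reduction of Section 4 needs only a few levels. Demands can then be simulated by copies of buyers.

**Theorem 13** *Fix $d\ge4$. With all demands equal to one, and arbitrary costs and outside options, it is NP-hard to approximate the pricing problem with $d$ attributes within any constant factor. There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial time algorithm approximates it within $(\log n)^c$.*

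**Proof.** Use $\mu=2$. Greedily color $U$ with at most $\Delta^2$ colors so that vertices with a common neighbor get different colors. Number $U$ so that the color $\chi(u)$ is non-decreasing in $u$. For $e=(u,v)$, let $\beta(e)\le\Delta$ be the position of $v$ among the neighbors of $u$ in increasing order. Define the level of a token as the lexicographic rank of

$$\big(g,\ \chi(u),\ a,\ -h,\ -\beta(e),\ \rho\big)$$

among the distinct vectors of this form.

Within a row, this ranks tokens by $(a,-y,\rho)$. Two tokens in the same column and different rows differ in $(g,\chi(u))$, and these pairs compare as their row numbers do. So the levels are admissible. The largest level satisfies $t_{\max}\le T^3\Delta^3\sigma=2^{O(k)}$.

Replace buyer $i$ by $T^{2(t_{\max}-t_i)}$ identical buyers of demand one. This multiplies every revenue by $T^{2t_{\max}}$ and so preserves the ratio in (5). The number of buyers becomes at most $\nu^{O(k)}2^{2^{O(k)}}$. For constant $k$ this is polynomial, which proves the first claim.

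For $k=\lceil\log\log\nu\rceil$ the number of buyers is quasi-polynomial in $\nu$, and its logarithm is $2^{O(k)}$. The ratio in (5) is $2^{\Omega(k)}$, which proves the second claim. ∎

Two questions remain open. One is whether the scheme of Theorem 7 can be made polynomial. The other is whether three attributes allow a constant factor when all demands are equal.
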